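# What a Friend of a Friend Is Worth in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic bandits with side observations, a linear program on the graph gives the best asymptotic regret, but this rate is in general out of reach at finite horizons. We ask how much of the shortfall disappears when a pull also reveals friends of friends, or all arms within $r$ hops. With $K$ arms and two hops, we show that the worst-case ratio between finite-time regret and the one-hop benchmark is $K^{5/44}$, up to logarithmic factors. With $r$ hops the exponent is of order $4^{-r}$. No fixed number of hops therefore makes the ratio polylogarithmic, and about $\log_4\ln K$ hops are necessary and sufficient.

## 1 INTRODUCTION

In the stochastic bandit problem *with side observations* of Caron, Kveton, Lelarge and Bhagat [3], the $K$ arms are the vertices of a known graph $G$. Pulling an arm earns its reward and reveals the rewards of its neighbors. In their application, a promotion is offered to one user of a social network, and her friends react to it. They also run experiments in which friends of friends react, and find that learning becomes faster. This paper asks what such extra hops are worth.

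We measure them against the best that one hop can deliver in the long run. With one hop, the optimal asymptotic regret is of order $c^*\ln n$, where $c^*$ is the value of a covering program on $G$ [2, 15]. A term $1/\Delta_{\min}$, where $\Delta_{\min}$ is the smallest gap, is unavoidable even with full information. One would thus like a guarantee

$$\mathbb E[R(n)]\le \Pi\cdot\Big(c^*+\frac1{\Delta_{\min}}\Big)\ln n\qquad\text{for all instances and all }n\ge2,\tag{1}$$

with a small factor $\Pi$. Marinov, Mohri and Zimmert [11] showed that with one hop, $\Pi$ must be at least $K^{1/8}$ up to logarithms. We keep the right-hand side of (1), computed on $G$, and let the policy observe $r\ge2$ hops. We write $\Pi_r(K)$ for the best factor that can be guaranteed on all graphs with at most $K$ vertices.

We prove two results, both up to factors polylogarithmic in $K$. First, we determine the friend-of-friend factor:

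$$\Pi_2(K)\approx K^{5/44}.$$

Since $5/44<1/8$, a second hop breaks the one-hop barrier, but leaves a polynomial loss. Second, for every $r\ge4$,

$$K^{(2/3)\,4^{-r}}\lesssim\Pi_r(K)\lesssim K^{4\cdot4^{-r}}.$$

This determines, up to an additive constant, the number of hops at which the loss becomes polylogarithmic. Our upper bounds are statistical: the policy performs exhaustive searches, and we make no claim about its running time.

## 2 RELATED WORK

Mannor and Shamir [10] introduced side observations for adversarial rewards. In the stochastic case, Caron et al. [3] proposed UCB-N and UCB-MaxN, with bounds based on clique coverings. The idea of UCB-MaxN is to observe an arm by pulling a better neighbor, and our policy iterates that idea. Lykouris et al. [9] and Mehta [12] bounded the regret of UCB-N through independent sets.

Buccapatnam et al. [2] and Wu et al. [15] developed the linear programming lower bound and policies based on it. The work closest to ours is that of Marinov et al. [11]. They introduced the comparison of finite-time regret with $c^*\ln n+1/\Delta_{\min}$, proved the lower bound quoted above for Gaussian rewards, and gave a policy governed by a larger quantity $d^*$. The guarantees of [3, 9, 11, 12] can be applied to the graph power $G^r$, but then yield no factor better than $K^{2^{-r}}$ in (1) (see Section 3.2). For friends of friends this is $K^{1/4}$.

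Graph powers also appear in cooperative bandits, where hops cause delays [4]. Comparing a policy with an optimum that has fewer resources is known as resource augmentation [14]. We are not aware of such a comparison for the observation radius.

We use several familiar tools: phased elimination [7] with gap-weighted covers [11], Occam's razor [1], the reuse of a sample across adaptive choices of short description [6], and clustering around disjoint neighborhoods as in facility location [13].

## 3 MULTI-HOP SIDE OBSERVATIONS

Let $G=(V,E)$ be an undirected graph on $K\ge2$ arms. Rewards lie in $[0,1]$, are independent across arms, and are i.i.d. over time. Arm $i$ has mean $\mu_i$. We assume a unique optimal arm $i^*$, of mean $\mu^*$, and set $\Delta_i=\mu^*-\mu_i$ and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. If $I_t$ is the arm pulled at time $t$, the expected regret is $\mathbb E[R(n)]=\mathbb E\sum_{t\le n}\Delta_{I_t}$.

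Let $N^s(S)$ be the set of arms within distance $s$ of $S$, and let $N=N^1$. We say that $S$ *$s$-dominates* $U$ if $U\subseteq N^s(S)$. For a vector $w$ we write $w(S)=\sum_{j\in S}w_j$. With $r$ hops, pulling $j$ reveals the rewards of $N^r(j)$. Whatever $r$ is, the benchmark is

$$H=c^*+\frac1{\Delta_{\min}},\qquad c^*=\min\Big\{\sum_j\Delta_jx_j\;:\;x\ge0,\ \ x(N(i))\ge\Delta_i^{-2}\ \ \forall i\neq i^*\Big\}.$$

We study

$$\Pi_r(K)=\max_{G}\ \sup_{n\ge2}\ \inf_{\text{policy}}\ \sup_{\text{instance}}\ \frac{\mathbb E[R(n)]}{H\ln n},$$

where $G$ has at most $K$ vertices, and the policy knows $G$ and $n$ and observes $r$ hops. The notation $\tilde O$ hides a factor $C\lambda^C$, where $\lambda=\log_2(2K)$ and $C$ is an absolute constant. In particular, it hides no dependence on $r$, $n$ or the gaps.

### 3.1 LOWER BOUNDS

Our instances are Bernoulli with means in $[1/4,3/4]$. Suppose two of them differ by $\zeta_i$ on arm $i$, and let $O_i(\tau)$ count the observations of $i$ up to a bounded stopping time $\tau$. The chain rule for relative entropy (as in [8]), the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ and Pinsker's inequality show that the laws of the stopped histories satisfy

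$$\mathrm{TV}\le\Big(3\sum_i\zeta_i^2\,\mathbb E[O_i(\tau)]\Big)^{1/2}.\tag{2}$$

The expectation may be taken under either instance. By Jensen's inequality, (2) also holds after averaging over hidden parameters shared by both instances.

**Theorem 1.** *$\Pi_2(K)=\Omega(K^{5/44}/\ln K)$.*

*Proof.* Let $x$ be a large even integer, and set $t=x^{38}$, $d=x^6$ and $\varepsilon=1/(4x)$. The graph has a root $o$ of mean $1/2$ and $t$ groups. Each group contains $d$ paths $o-z'-z-v$, whose endpoints $v$ we call *tips*. It also contains an *outer hub* adjacent to its $d$ tips and an *inner hub* adjacent to its $d$ arms $z$. There are $\Theta(x^{44})$ arms in all. In each group, one tip is chosen uniformly and independently to be *secret*. The gaps are given in Table 1.

| arm | outer hub | inner hub | ordinary tip | secret tip | $z$ | $z'$ |
|---|---|---|---|---|---|---|
| gap$/\varepsilon$ | $x$ | $1$ | $1$ | $x^{-3}$ | $x^{-11}$ | $x^{-33}$ |

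Table 1: Gaps in the two-hop construction

In the program for $c^*$, the root covers the arms $z'$ for free. In units of $\varepsilon^{-2}$, give weight $x^{22}$ to each $z'$, weight $1$ to each $z$, an extra $x^6$ to each $z$ next to a secret tip, and $x^{-2}$ to each secret tip. This is feasible, and each of the four items costs $x^{33}/\varepsilon$ in total. Hence $H\le5x^{33}/\varepsilon$.

If some tip is raised to mean $1/2+\varepsilon$, all other arms have gap at least $\varepsilon$. The root and the hubs dominate the graph, so such a *raised* instance has $H\le(2+t(x+3))/\varepsilon\le3x^{39}/\varepsilon$.

With two hops, the tips of a group are observed only from within that group. Its hubs and tips are *wide*: they observe all $d$ tips. Its arms $z,z'$ are *narrow*: they observe one tip. Let $k=\lfloor(500\varepsilon)^{-2}\rfloor$ and $n=tdk/4$. Fix a group, and stop at the first time $\tau$ at which it has received $k$ wide pulls (event $E_1$) or $kd$ narrow pulls (event $E_2$). If neither happens by time $n$ (event $E_3$), let $\tau=n$.

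Let $\mathbb P_0$ be the law in which all tips of this group are ordinary, the other groups being random as before. Obtain $\mathbb P_v$ from it by making tip $v$ secret, and $\mathbb Q_v$ by raising $v$. The law $\mathbb P$ of our random instance is the average of the $\mathbb P_v$. By time $\tau$ the tips of the group have at most $2kd$ observations in total. By (2), on average over $v$, the stopped laws under $\mathbb P_v$ and $\mathbb Q_v$ are both within $\sqrt{24k\varepsilon^2}\le1/100$ of that under $\mathbb P_0$.

First suppose that $\mathbb P(E_3)\ge1/4$ for some group. Then $\mathbb Q_v(E_3)\ge1/5$ for some $v$. On $E_3$, this tip is pulled fewer than $k\le n/2$ times. So some raised instance has regret at least $n\varepsilon/10=\Omega(x^{44}/\varepsilon)$.

Now suppose that $\mathbb P(E_3)<1/4$ for all groups. The event $E_2$ occurs in at most $t/4$ groups, so the probabilities $\mathbb P(E_1)$ sum to at least $t/2$. Let $F_v$ be the event that $E_1$ occurs and $v$ receives at most $k/2$ of the $k$ wide pulls. On $E_1$, this fails for at most one $v$. Therefore

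$$\frac1d\sum_v\mathbb P_v(F_v)\ge\mathbb P_0(E_1)-\frac1d-\frac1{100}\ge\mathbb P(E_1)-\frac1d-\frac2{100}.$$

When $v$ is secret, $F_v$ entails regret at least $k\varepsilon/2$ in the group. Summing over groups, the average regret is at least $tk\varepsilon/5=\Omega(x^{38}/\varepsilon)$.

In both cases some instance has regret $\Omega(x^5H)$, and $\ln n=O(\ln x)$. $\square$

For larger $r$ we hide the cheap arms just beyond the sight of the optimal one.

**Theorem 2.** *There is an absolute $c>0$ such that, for all $r,K\ge2$,*
$$\Pi_r(K)\ge\frac{c\,K^{(2/3)4^{-r}}}{r^2\ln K}.$$

*Proof.* Let $m=\lfloor(K-1)/(4r+1)\rfloor$, $Q=m^{4^{-r}}$ and $k=\lfloor Q^{2/3}/(24r)\rfloor$. If $m\ge1$ then $K\le10rm$, so $Q\ge K^{4^{-r}}/2$. If $k=0$, which includes the case $m=0$, the claimed bound is $O(c)$. It then follows from two adjacent arms with rewards $0$ and $1$ in unknown order. So assume $k\ge1$, and set $\eta=Q^{-1/3}$ and $n=\lfloor mk/8\rfloor$.

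Take a root of mean $1/2$ and $m$ legs with layers $0,\dots,2r$. Layer $0$ is a single tip, and each other layer has a left and a right arm. Consecutive layers are completely joined, and layer $2r$ is joined to the root. Each leg has an independent, uniformly random *wrong side*. Arms in layer $j$ have gap $Q^{1-2^j}/4$, except that wrong-side arms in layers $1,\dots,r$ have gap $\eta/4$.

In the program for $c^*$, covering layer $j$ from the correct side of layer $j+1$ costs $4/Q$, and the root covers layer $2r$. Since $1/\Delta_{\min}=4m/Q$, we get $H\le12rm/Q$.

Call a pull *deep* if it is in layers $0,\dots,r$. Only deep pulls in its own leg observe a tip. Suppose that, with probability at least $1/2$, some fixed leg receives no deep pull by time $n$. Raising its tip to mean $3/4$ leaves this probability unchanged. This gives an instance with regret at least $n/8$ and $H\le4K$, hence a ratio $\Omega(Q^{2/3}/r^2)$.

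Otherwise, let $F$ be the event that one of the first $k$ pulls in a given leg is deep. At most $m/8$ legs receive more than $k$ pulls, so the probabilities $\mathbb P(F)$ sum to at least $3m/8$. Layers $1,\dots,r$ are not observed from outside their leg. By (2), the two choices of wrong side give laws within $\sqrt{3rk\eta^2/8}\le1/8$ of each other up to the $k$th pull in the leg.

Consequently, with probability at least $(\mathbb P(F)-1/8)/2$, the event $F$ occurs and the first deep pull is on the wrong side or at the tip. The average regret is then at least $m\eta/32$, a ratio $\Omega(Q^{2/3}/r)$. Finally, $\ln n=O(\ln K)$. $\square$

### 3.2 UPPER BOUNDS

Existing guarantees are far from these lower bounds. Join a root to $m$ paths of $r+1$ further vertices, and give gap $Q^{1-2^j}/4$ to the vertex at distance $j$ from each tip, where $Q=m^{2^{-r}}$. The computation above gives $H=O(rm/Q)$. No arm observes two tips, so the clique bound [3], the independent-set bounds [9, 12] and the quantity $d^*$ of [11] are all $\Omega(m)$ on $G^r$. For fixed $r$, they exceed $H$ by a factor $\Omega(K^{2^{-r}})$.

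To do better, a policy must measure some arms far more precisely than elimination requires, in order to find cheap arms from which to observe the others. Section 4 describes such a policy up to one subroutine, the *search*. Sections 5 and 6 supply the search for $r=2$ and for $r\ge4$.

## 4 SCOUT POLICY

The policy has a parameter $\rho\ge2$, which is the factor it aims for.

### 4.1 PHASES

Let $L=\ln(2Kn^2)$. We draw in advance the first $n$ observations of each arm. By Hoeffding's inequality, with probability at least $1-1/n$, the mean of the first $k$ observations of $j$ is within $\sqrt{L/(2k)}$ of $\mu_j$ for all $j$ and $k$. The complement contributes at most $1\le H$ to the regret.

From now on we fix a table of observations with this property, so that all probabilities refer to the policy's own draws. For the analysis, we extend row $j$ by the constant $\mu_j$ and let all phases finish. This preserves the property and can only increase the regret.

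The phases have scales $\varepsilon=1,1/2,1/4,\dots$. A phase starts with an *active* set $A\ni i^*$ whose gaps are at most $\varepsilon$. For $0<\eta\le1$, an *$\eta$-probe* of $j$ pulls it $n_\eta=\lceil128L/(\eta\varepsilon)^2\rceil$ times. We define its *cost* as $\Delta_j/(\varepsilon\eta^2)$, so its regret is at most $129L/\varepsilon$ times its cost. To probe a set is to probe each of its arms.

Let $\ell_j(\eta)$ be the mean of the first $n_\eta$ observations of $j$, minus $\eta\varepsilon/16$. Then

$$\mu_j-\eta\varepsilon/8\le\ell_j(\eta)\le\mu_j.\tag{3}$$

Arm $j$ is *seen at precision $\eta$* once this number is known. The task of a phase is to see all of $A$ at precision $1$. We then eliminate every $i$ with $\ell_i(1)<\max_{j\in A}\ell_j(1)-3\varepsilon/8$. By (3), eliminated arms have gap above $\varepsilon/4$ and survivors have gap at most $\varepsilon/2$. Phases continue while $|A|>1$, so $\varepsilon\ge\Delta_{\min}$ in each of them.

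Within a phase, define the unknown quantities

$$g_j=\max(\Delta_j,\Delta_{\min})/\varepsilon,\qquad\Gamma_\delta=\{j:g_j\le\delta\},\qquad b=\lambda H\varepsilon.$$

The known *price* $p_j$ is the scale of the latest phase in which $j$ was active, divided by $\varepsilon$. Prices are powers of two, equal $1$ on $A$, and satisfy

$$\max(1,g_j)\le p_j\le\max(1,4g_j).$$

### 4.2 PARENTS

A fractional cover of at most $K$ elements can be rounded to an integral cover whose weight is larger by a factor at most $1+\ln K\le\lambda$ [5]. Take an optimal solution of the program for $c^*$, reset $x_{i^*}$ to $\Delta_{\min}^{-2}$, multiply by $(\delta\varepsilon)^2$, and round. For every $\delta>0$ this gives a set $S_\delta$ with

$$\Gamma_\delta\subseteq N(S_\delta),\qquad g(S_\delta)\le b\delta^2.\tag{4}$$

Moreover, $g_j\ge1/b$ for every $j$.

For each arm $i$, let $\delta$ be the power of two with $\delta/2<g_i\le\delta$, and choose a *parent* $\pi(i)\in N(i)\cap S_\delta$. Call $i$ *$a$-slow* if

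$$g_i^2\le a\quad\text{and}\quad g_{\pi(i)}\ge g_i^2/a.$$

Let $P(a)$ be the set of parents of $a$-slow arms, and let $\Lambda=40\lambda$. The next lemma says that gaps fall quadratically along parent chains, except at a set of small price.

**Lemma 1.** *Let $b\le\beta\le K$.*

*(a) For $0<a\le K$, we have $p(P(a))\le\Lambda a\beta$.*

*(b) For $s\ge1$ and $1/\beta\le\delta\le1$, the set $\Gamma_\delta$ is $s$-dominated by a set of price at most $\Lambda(\beta\delta)^{2^s/(2^s-1)}$.*

*Proof.* (a) An $a$-slow arm has its parent in $S_\delta$ for a power of two $\delta\in[1/\beta,2\sqrt a)$, and there are at most $2\lambda$ such powers. Such a parent $j$ has $g_j>\delta^2/(4a)$. By (4), for each $\delta$ these parents number at most $4a\beta$, and their values $g_j$ sum to at most $4a\beta$. Their price is thus at most $20a\beta$.

(b) Take $a=\delta(\beta\delta)^{1/(2^s-1)}$, so that $\delta\le a\le K$. Let $i\in\Gamma_\delta$. If none of $i,\pi(i),\dots,\pi^{s-1}(i)$ is $a$-slow, the chain stays in $\Gamma_\delta$ and $g_{\pi^s(i)}<a(\delta/a)^{2^s}=1/\beta$. This is impossible, so $P(a)$ $s$-dominates $\Gamma_\delta$. $\square$

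### 4.3 CALIBRATION

The policy guesses $b$ by doubling. The danger is that an arm may look cheap only because a better arm has not been found yet. Calibration limits the cost of this error, even when the guess is too small.

For $s=1,2$, let $h_s$ be the minimum price of a fractional $s$-dominating set of $A$. By duality, there is a distribution on $A$ that gives mass at most $p_j/h_s$ to each $N^s(j)$. To *calibrate* with guess $\beta$, draw $\lceil2\lambda\rceil$ arms from each of these two distributions and probe them at precision $\eta_0=(\rho\beta)^{-1/2}$. Let $\ell$ be the largest value $\ell_j(\eta_0)$ revealed, and set

$$u=\frac{\mu^*-\ell}{\varepsilon},\qquad\varphi=\max\Big(\frac\beta{h_1},\eta_0\Big),\qquad Z(\eta)=\{j:\ell_j(\eta)\ge\ell-2\eta\varepsilon\}.$$

After calibration the sets $Z(\eta)$ are fixed, and seeing $j$ at precision $\eta$ reveals whether $j\in Z(\eta)$. By (3),

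$$\Gamma_\eta\subseteq Z(\eta),\qquad\Delta_j/\varepsilon\le2\eta+u\quad\text{for }j\in Z(\eta).\tag{5}$$

Let $q_j$ be the minimum of $p_j$ and of all values $\eta+\varphi$ such that $j$ is currently known to lie in $Z(\eta)$. The *charge* of an $\eta'$-probe of $j$ is $q_j/\eta'^2$. Unlike costs, charges are known to the policy. The search will have a budget $\tilde O(\rho\beta)$ on its total charge.

**Algorithm 1** Scout

```
A ← V, ε ← 1
while |A| > 1 do
  for β = 1, 2, 4, ... do
    if h₂ ≤ 2Λρβ then
      1-probe a minimum-price set that 2-dominates A
    else
      calibrate with guess β
      run the search, stopping before its budget is exceeded
    end if
    if all of A is seen at precision 1 then break
  end for
  eliminate arms from A; ε ← ε/2
end while
pull the remaining arm
```

Since $h_2\le h_1\le K$, calibration and search only occur when $2\Lambda\rho\beta<K$. Below, *with high probability* means with probability $1-\tilde O(K^{-2})$.

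**Lemma 2.** *We always have $u\le2$, and with high probability $u\le8b/h_1+\eta_0$. If $\beta\ge b$, then $\Gamma_{\rho^{-3}}$ is nonempty and with high probability $u\le\rho^{-3}+\eta_0$.*

*Proof.* The drawn arms are active, so $u\le1+\eta_0$. We may therefore assume that $\tau=8b/h_1\le1$. The arms $j\in S_1$ with $g_j>\tau$ have total price at most $4b/\tau=h_1/2$. Hence each draw from the first distribution has a neighbor in $\Gamma_\tau$ with probability at least $1/2$.

If $\beta\ge b$, Lemma 1 gives $p(P(\rho))<h_2/2$. Each draw $i$ from the second distribution then avoids $N^2(P(\rho))$ with probability at least $1/2$. In that case neither $i$ nor $\pi(i)$ is $\rho$-slow, so $g_{\pi^2(i)}<\rho^{-3}$. Both bounds now follow from (3). $\square$

**Lemma 3.** *Suppose that whenever $\beta\ge b$, with high probability the search sees all of $A$ at precision $1$ for a total charge $\tilde O(\rho\beta)$. With this bound as its budget, Scout satisfies $\mathbb E[R(n)]=\tilde O(\rho H\ln n)$.*

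*Proof.* Calibration costs $\tilde O(\rho\beta)$, and the first branch of Algorithm 1 costs at most $\lambda h_2=\tilde O(\min(\rho\beta,K))$. By Lemma 2, with high probability $u\le(1+8b/\beta)\varphi$. By (5), each probe of the search then costs at most $2+8b/\beta$ times its charge. A guess $\beta$ thus costs $\tilde O(\rho(\beta+b))$. There are $O(\lambda)$ guesses, and with high probability none exceeds $2b$.

In all cases $u\le2$ and $\varphi\ge K^{-1/2}$, so a probe costs at most $4\sqrt K$ times its charge, and a phase costs $\tilde O(K^2)$. The expected cost of a phase is therefore $\tilde O(\min(\rho b,K^2))$. Its expected regret is

$$\tilde O\big(L\min(\rho H,\,K^2/\varepsilon)\big).$$

We use the first term for the $O(\lambda)$ phases with $\varepsilon\le K^2\Delta_{\min}$. Over the other phases, the second term sums to $\tilde O(L/\Delta_{\min})$. $\square$

## 5 FRIENDS OF FRIENDS

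**Theorem 3.** *With two hops and $\rho=2K^{5/44}$, there is a search for which Scout satisfies*
$$\mathbb E[R(n)]=\tilde O\big(K^{5/44}H\ln n\big).$$

The proof relies on two sampling lemmas. Both use the fact that at most $(K+1)^M\le2^{\lambda M}$ sets of arms have price at most $M$. The first is the standard Occam bound.

**Lemma 4.** *Let each $i\in U$ have a fixed set $X(i)\subseteq V$, and say that $C$ serves $i$ if $N^r(C)$ meets $X(i)$. Suppose that a set of price at most $M$, where $M\ge1$, serves a third of $U$. Draw $k=\lceil300\lambda M\rceil$ uniform elements of $U$, and let $C'$ serve the most draws among sets of price at most $M$. With high probability, $C'$ serves a sixth of $U$.*

*Proof.* By Hoeffding's inequality, all empirical fractions are within $1/12$ of their means, except with probability $2^{\lambda M+1}e^{-k/72}\le K^{-2}$. $\square$

Lemma 4 finds cheap observers for many arms, but does not control how many distinct observers are used. The second lemma does, by reusing one larger sample.

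**Lemma 5.** *Let $s\in\{1,2\}$. The policy is given a set $U\subseteq\Gamma_1$, a number $B$, and $J=O(\lambda)$ triples $(T_e,M_e,\eta_e)$ with $M_e\ge1$. Suppose there are unknown sets $P,D_e,C_e$ such that $P\cup\bigcup_eD_e$ $s$-dominates $U$ and*

$$p(P)\le B,\qquad|D_e|\le T_e,\qquad D_e\subseteq\Gamma_{\eta_e}\cap N^2(C_e),\qquad p(C_e)\le M_e.$$

*Then, for a charge $\tilde O\big(\sum_e(\sqrt{T_eM_e}+M_e)/\eta_e^2\big)$, the policy finds with high probability a set $W$ that $s$-dominates $U$ and has*

$$q(W)=\tilde O\Big(B+\sum_eT_e(\eta_e+\varphi)\Big).$$

*Proof.* Say that $j$ *covers* the elements of $N^s(j)\cap U$. Let $f=1/(J+1)$ and $m=|U|$. One of the sets $P,D_e$ covers at least $fm$ elements. We describe a round that covers at least $fm/4$ elements within the stated bounds. Removing the covered elements and repeating $O(\lambda/f)$ times proves the lemma.

In a round, first add to $W$ a set of price at most $B$ that covers as much as possible. This suffices if $P$ covers $fm$ elements. Then run the following procedure for each triple, whose index we drop.

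Put $\kappa=\lceil fm/(4T)\rceil$. Given $Y\subseteq U$, call a sequence of arms *economical* if each covers at least $\kappa$ elements that are neither in $Y$ nor covered by its predecessors. Let $\mathrm{gain}(X,Y)$ be the largest number of elements outside $Y$ covered by an economical sequence from $X$.

Let $\tau=\lceil\sqrt{T/M}\rceil$ and $k=\lceil100\lambda M\tau/f\rceil$. Draw $k$ uniform elements of $U$ and $\eta$-probe them. Let $Z_0$ be the part of $Z(\eta)$ so revealed. Starting from $Y=\emptyset$, repeat $\tau$ times:

1. Choose $C'$ of price at most $M$ that maximizes $\mathrm{gain}(Z_0\cap N^2(C'),Y)$, and $\eta$-probe it.
2. Add to $W$ a sequence attaining $\mathrm{gain}(Z(\eta)\cap N^2(C'),Y)$, with ties broken by a fixed rule. Add the elements it covers to $Y$.

The charge is at most $(4k+M\tau)/\eta^2$. At most $m/\kappa\le4T/f$ arms are added, all known to be in $Z(\eta)$. This gives the stated bounds. It remains to show that $|Y|\ge fm/4$ at the end if $D$ covers $fm$ elements.

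Order $D$, and assign each element it covers to the first arm covering it. Fix a set $Y$ with $|Y|<fm/4$, and call an arm of $D$ *fresh* if at least $\kappa$ of its assigned elements lie outside $Y$. Split these elements into chunks of size at least $\kappa$ and less than $2\kappa$. Arms that are not fresh account for at most $T(\kappa-1)\le fm/4$ elements outside $Y$. So the chunks have total size at least $fm/2$.

As long as the chunks already hit have total size below $fm/4$, each draw hits a new chunk with probability at least $f/4$. By Chernoff's bound, except with probability $e^{-fk/32}$, the chunks hit have total size at least

$$\min(fm/4,\ \kappa fk/8)\ge fm/(4\tau).$$

The arms owning these chunks lie in $Z_0\cap N^2(C)$, and in our order they form an economical sequence. An iteration started from $Y$ therefore gains at least $fm/(4\tau)$ elements.

Step 2 uses $Z(\eta)$ rather than $Z_0$. Hence every $Y$ that can occur is determined by a list of at most $\tau$ sets of price at most $M$, and so belongs to a family of at most $2^{\lambda M\tau}$ sets that does not depend on the sample. A union bound over this family leaves a failure probability at most $K^{-2}$. Otherwise $|Y|$ reaches $fm/4$ within $\tau$ iterations. $\square$

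*Proof of Theorem 3.* We verify the hypothesis of Lemma 3. Let $\beta\ge b$, and note that $K\le\rho^{44/5}$. The search distinguishes two cases, using known quantities only.

**Case 1: $\min(K,\beta^{4/3})\le\rho h_1$.** We observe the active arms from their grandparents.

Let $i\in A$. If $i$ or $\pi(i)$ is $\rho$-slow, then $i\in N^2(P(\rho))$. Otherwise, let $a$ be the largest value in $\{\rho,2\rho,4\rho,\dots\}$ such that $a\le K/\beta$ and neither arm is $a$-slow. Put $\pi^2(i)$ in a set $D_a$. Then $D_a\subseteq\Gamma_{a^{-3}}$, so only values $a\le\beta^{1/3}$ occur.

If $2a\le K/\beta$, maximality gives $D_a\subseteq P(2a)\cup\pi(P(2a))$. If not, then $|D_a|\le K<2a\beta$. By Lemma 1, we may apply Lemma 5 to $U=A$ with $s=2$, $B=\Lambda\rho\beta$ and

$$T_a=4\Lambda a\beta,\qquad M_a=\Lambda(\beta/a^3)^{4/3},\qquad\eta_a=\rho/a.$$

Since $a\le\beta^{1/3}$ and $\beta\le\rho^9$,

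$$\frac{\sqrt{T_aM_a}+M_a}{\eta_a^2}=\tilde O\Big(\frac{\beta^{7/6}a^{1/2}+\beta^{4/3}}{\rho^2}\Big)=\tilde O\Big(\frac{\beta^{4/3}}{\rho^2}\Big)=\tilde O(\rho\beta).$$

Also $a\beta\le\min(K,\beta^{4/3})\le\rho h_1$ and $a\eta_0\le1$, so $\varphi\le\eta_a$. Hence $q(W)=\tilde O(\rho\beta)$, and a $1$-probe of $W$ completes the search.

**Case 2: $\rho h_1<\min(K,\beta^{4/3})$.** There may now be too many grandparents to pull. Instead we look for the analogues of the secret tips in Theorem 1.

Write $h_1=y\rho\beta$, where $y>1$. The case assumption gives

$$\beta>\rho^6y^3,\qquad\beta y<\rho^{34/5},\qquad\text{hence}\quad y<\rho^{1/5}\quad\text{and}\quad\varphi=\frac1{\rho y}.\tag{6}$$

Take a minimum-price set that $1$-dominates $A$, and call its arms *hubs*. Its price is at most $\lambda h_1$, and each hub $i$ has an active arm $\hat\imath$ in $N(i)$. With two hops, it suffices to $1$-probe one arm of $N(i)$ for each hub $i$. At most $\lambda\rho\beta$ hubs have price above $y$, and for these we probe $\hat\imath$.

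We treat each remaining price $\nu\in\{1,2,4,\dots\}$, $\nu\le y$, separately. Set

$$\eta=\frac\nu y,\qquad a=\rho\eta^2,\qquad\delta=\frac{(\nu^2/\rho)^2}{a}=\frac{\nu^2y^2}{\rho^3},\qquad\delta'=\frac{\delta^2}a=\frac{\nu^2y^6}{\rho^7}.$$

By (6), we have $a\ge1$, $\nu^2/\rho\le\eta$, $\delta'\le\delta\le\varphi\le\eta$ and $\rho^{-3}\le\delta\le1/4$. Lemma 2 gives $u\le2\rho^{-3}$ with high probability, and $g_{i^*}\le\rho^{-3}$. By (5),

$$Z(\delta)\subseteq\Gamma_{4\delta}.\tag{7}$$

There are at most $\lambda\rho\beta/\eta$ hubs of price $\nu$. Whenever we learn of an arm in $N(i)\cap Z(\eta)$ for such a hub, we $1$-probe it and declare the hub finished. These probes have total charge at most $2\lambda\rho\beta$.

Each unfinished hub $i$ has $g_i\le\nu$, so it is of one of three types:

- **Type 1.** It is $\rho$-slow, so $i\in N(P(\rho))$.
- **Type 2.** We have $g_{\pi(i)}<\nu^2/\rho$, and $\pi(i)$ or $\pi^2(i)$ is $a$-slow. Then $\pi(i)\in Z(\eta)\cap N^2(P(a))$.
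- **Type 3.** We have $g_{\pi(i)}<\nu^2/\rho$, $g_{\pi^2(i)}<\delta$ and $g_{\pi^3(i)}<\delta'$.

Let $U$ be the set of unfinished hubs. A round applies the three steps below to $U$. Each step has charge $\tilde O(\rho\beta)$, and finishes a sixth of $U$ with high probability if its type makes up a third of $U$. So $O(\lambda)$ rounds suffice.

*Step 1.* Choose a set of price at most $\Lambda\rho\beta$ that dominates as much of $U$ as possible, and $1$-probe it.

*Step 2.* Apply Lemma 4 with $X(i)=N(i)\cap Z(\eta)$ and $M=\Lambda a\beta$. The set $P(a)$ serves all hubs of type 2. For a drawn hub, an $\eta$-probe of $\hat\imath$ reveals $X(i)$. An $\eta$-probe of the resulting set $C'$ then finishes every hub that it serves. The charge is $\tilde O(M/\eta^2)=\tilde O(\rho\beta)$.

*Step 3.* If $\beta\delta'<1$, there are no hubs of type 3 and we skip this step. Otherwise apply Lemma 4 with

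$$X(i)=N\big(N(i)\cap Z(\eta)\big)\cap Z(\delta),\qquad M=\Lambda(\beta\delta')^2.$$

By Lemma 1(b), a set of price at most $M$ dominates $\Gamma_{\delta'}$. It serves every hub $i$ of type 3, through $\pi^2(i)\in X(i)$. A $\delta$-probe of a drawn hub reveals $X(i)$, and we also $\delta$-probe the resulting set $C'$. By (6), the charge is

$$\tilde O(\nu M/\delta^2)=\tilde O(\beta^2y^9/\rho^8)=\tilde O(\rho\beta).$$

We now know the set $U'=Z(\delta)\cap N^2(C')$. Every hub served by $C'$ has a neighbor in $Z(\eta)\cap N(U')$. To finish these hubs, it is enough to $\eta$-probe a set $W$ that $1$-dominates $U'$, since this shows all of $N(U')$ at precision $\eta$.

By (7), $S_{4\delta}$ dominates $U'$. By (4), it has at most $T=16\beta^2\delta^2$ arms, and those outside $\Gamma_{\delta'}$ have price at most $16a\beta+64\beta\delta^2\le80a\beta$. By Lemma 1(b), those in $\Gamma_{\delta'}$ are $2$-dominated at price $M'=\Lambda(\beta\delta')^{4/3}$. We obtain $W$ from Lemma 5, with $s=1$, $B=80a\beta$ and the single triple $(T,M',\varphi)$.

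The $\eta$-probe of $W$ has charge $\tilde O(\rho\beta+T\varphi/\eta^2)$, and (6) gives

$$\frac{T\varphi}{\eta^2}=\frac{16\beta^2\nu^2y^5}{\rho^7}\le16\beta\,\frac{(\beta y)\,y^6}{\rho^7}\le16\rho\beta.\tag{8}$$

It remains to bound the charge of finding $W$. From (8), $T\le16\rho^2y\beta$. From (6), $\beta\delta'\le(\beta y)y^7/\rho^7\le\rho^{6/5}$, so $M'\le\Lambda\rho^{8/5}$. Using $\beta>\rho^6y^3$ and $y^2<\rho^{2/5}$,

$$\frac{\sqrt{TM'}+M'}{\varphi^2}=\tilde O\Big(\rho\beta\sqrt{\rho^{28/5}y^5/\beta}+\rho^4\Big)=\tilde O(\rho\beta).$$

Summing over the $O(\lambda)$ rounds and the $O(\lambda)$ prices completes the proof. $\square$

**Remark.** The exponent comes from (8). Up to constants, it is tight at $y=\rho^{1/5}$ and $\beta=\rho^{33/5}$. These are the parameters of the instance in Theorem 1, with $\rho=x^5$.

## 6 MORE HOPS

With four or more hops, we can spend two of them to reduce the active set to arms with disjoint neighborhoods.

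**Theorem 4.** *With $r\ge4$ hops and $\rho=2K^{4^{1-r}}$, there is a search for which Scout satisfies*
$$\mathbb E[R(n)]=\tilde O\big(K^{4^{1-r}}H\ln n\big).$$

*Proof.* We again verify the hypothesis of Lemma 3. Let $\beta\ge b$ and $s=r-2$, so that $K\le\rho^{2^{r+s}}$. Let $U$ be a maximal subset of $A$ with pairwise distances at least $3$. It $2$-dominates $A$, so it suffices to $1$-probe an arm within distance $s$ of each element of $U$. We remove elements from $U$ as this is done.

At the start of a round, let $m=|U|$ and $a=m/(3\Lambda\beta)$. The neighborhoods of the elements of $U$ are disjoint, so $m\le h_1$. If $a\le\rho$, we probe $U$ itself and stop. Otherwise put

$$\eta=\rho/a,\qquad\delta=\eta^2\rho^{1-2^s}.$$

The elements of $U$ have distinct parents, so by Lemma 1(a) at most $m/3$ of them are $a$-slow. Every other $i\in U$ has $g_{\pi(i)}<1/a$. If one of $\pi(i),\dots,\pi^{s-1}(i)$ is $\rho$-slow, then $i\in N^s(P(\rho))$. If not, then, as $s\ge2$,

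$$g_{\pi^s(i)}<\rho\,(\eta/\rho^2)^{2^{s-1}}\le\delta.$$

Thus a third of $U$ lies in $N^s(P(\rho))$, or a third lies in $N^s(\Gamma_\delta)$.

For the first possibility, we $1$-probe a set of price at most $\Lambda\rho\beta$ that $s$-dominates as much of $U$ as possible.

The second possibility requires $\beta\delta\ge1$, and we perform the following step only in that case. Then $\rho\beta\eta^2\ge1$, which together with $m\le h_1$ gives $\varphi\le\eta$. Since $\beta\le K/\rho$, we have $\beta\delta\le\rho^{2^s(2^r-1)}$. By Lemma 1(b), $\Gamma_\delta$ is $r$-dominated at price at most

$$\Lambda\beta\delta\,\rho^{2^s}=\Lambda\rho\beta\eta^2=:M.$$

Apply Lemma 4 with $X(i)=N^s(i)\cap Z(\eta)$, and $\eta$-probe the draws and the resulting set $C'$. The charge is $\tilde O(M/\eta^2)=\tilde O(\rho\beta)$. For each $i$ served by $C'$, we now know an arm of $X(i)$, and we $1$-probe it. This adds a charge of at most $2\eta m=6\Lambda\rho\beta$.

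With high probability each round removes a sixth of $U$, so $O(\lambda)$ rounds suffice. $\square$

**Corollary 1.** *Let $r=r(K)\ge2$. As $K\to\infty$, the factor $\Pi_r(K)$ is bounded by a power of $\ln K$ if and only if*
$$r\ge\log_4\frac{\ln K}{\ln\ln K}-O(1).$$

*Proof.* The condition says that $K^{4^{-r}}$ is bounded by a power of $\ln K$. It is sufficient by Theorem 4. It is necessary by Theorem 2 when $r\le\ln K$, and it holds trivially otherwise. $\square$

**Remark.** Knowledge of $n$ is not needed: restarting with horizons $2^{2^k}$ changes Theorems 3 and 4 by a constant factor. Their proofs use the rewards only through (3). After multiplying $L$ by a constant, they also hold in the sub-Gaussian model of [11], so the comparison with the one-hop bound $K^{1/8}$ is valid within that model.

## 7 CONCLUSION AND FUTURE WORK

We measured multi-hop side observations by how close they bring finite-time regret to the one-hop asymptotic benchmark. With friends of friends, the worst-case factor is $K^{5/44}$ up to logarithms. With $r$ hops its exponent is $\Theta(4^{-r})$, and the factor becomes polylogarithmic at about $\log_4\ln K$ hops.

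We have not determined the exact exponent beyond two hops. For $r\ge4$ our bounds on it differ by a factor of six, and for $r=3$ they place it between $1/96$ and $5/44$. We also do not know whether a polynomial-time policy can attain the factor $K^{5/44}$.
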